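# The Accuracy of the Conditional Bootstrap in Logistic and Poisson Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Fan and Li (2000) test the constancy of regression coefficients by a local likelihood ratio, calibrated by a conditional bootstrap. The usual justification is the Wilks phenomenon, which gives no error rate. We determine the error for Bernoulli and Poisson responses. The index is scalar, the covariates are bounded, the design density is positive and smooth in the index, and the bandwidth is deterministic with $n^{-1+\gamma}\le h\le n^{-\gamma}$ for some $\gamma>0$. Put $\delta=h^{3/2}+(nh^{3/2})^{-1}$. The null distributions at two coefficient values differ by $O_p(\delta)$, and the Wilks phenomenon can fail when $\delta\not\to0$. The conditional level of the bootstrap test is in error by only $O_p\{(\delta+\delta^2)/n\}$. The test is therefore valid over the whole bandwidth range, and its error is $o_p(1/n)$ when $nh^{3/2}\to\infty$. We identify the leading terms and show that this order is attained for $h=n^{-s}$, $s\ne1/3$. The proof uses an Edgeworth expansion of arbitrary order, which holds although the responses are lattice-valued. For testing whether a covariate can be dropped, with twice continuously differentiable nuisance functions and a suitable pilot bandwidth, we prove first-order validity for $n^{-1+\gamma}\le h\le n^{-1/5}$.

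**Key Words:** Bartlett correction; Bootstrap; Edgeworth expansion; Generalized likelihood ratio; Local likelihood; Wilks phenomenon.

## 1 Introduction

In a generalized varying-coefficient model, the natural parameter of a response $Y$ given an index $U$ and covariates $X\in\mathbb R^p$ is

$$\eta(U,X)=X^Ta(U).\tag{1.1}$$

Two questions come first in applications: whether $a(\cdot)$ varies at all, and whether one of its components is zero. Cai, Fan and Li (2000) addressed both with a likelihood ratio built from local linear fits. They calibrated it by holding the covariates fixed and simulating responses from a fitted null model. Their argument for this calibration is the Wilks phenomenon, namely that the null distribution is asymptotically free of nuisance parameters.

Fan, Zhang and Zhang (2001) proved the phenomenon under conditions that include $nh^{3/2}\to\infty$. It has since been established in many models; see Fan and Jiang (2007) for a review. The same bandwidth condition appears in recent work such as Zhao, Greenwood and Zhang (2026).

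This theory does not say how accurate the bootstrap is, or whether it works when the Wilks phenomenon fails. Classical higher-order theory does not answer these questions either. The effective number of parameters diverges, and Bernoulli and Poisson responses violate Cramér's condition. Discreteness can defeat higher-order corrections even in parametric problems (Frydenberg and Jensen 1989).

We answer both questions for the test of constancy, under the design and bandwidth assumptions stated in the abstract. Table 1 summarizes the result. The bootstrap is valid at every bandwidth $n^{-s}$ with $0<s<1$. The familiar condition $nh^{3/2}\to\infty$ turns out to be the condition for a level error smaller than $1/n$.

**Table 1.** Orders of error for $h=n^{-s}$. Each is an upper bound that is attained in §3.

| Range | Distance between null distributions | Level error of the bootstrap |
|---|---|---|
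| $0<s<1/3$ | $n^{-3s/2}$ | $n^{-1-3s/2}$ |
| $1/3<s<2/3$ | $n^{-1+3s/2}$ | $n^{-2+3s/2}$ |
| $2/3\le s<1$ | $1$ | $n^{-3(1-s)}$ |

Beran (1988) and Davidson and MacKinnon (1999) explained why bootstrapping an approximate pivot improves a parametric test. The form of our level expansion agrees with their analysis, and its second term is the conservative effect described by Robins, van der Vaart and Ventura (2000). Fan and Linton (2003) and Gao and Gijbels (2008) obtained low-order Edgeworth expansions for kernel quadratic statistics. The threshold of $n^{2/3}$ parameters for Wilks' theorem is known in parametric models (Portnoy 1988; He, Meng, Zeng and Xu 2021). Bellio, Kosmidis, Salvan and Sartori (2023) studied bootstrap gains in stratified models. Barber and Janson (2022) obtained approximate validity for arbitrary statistics by changing the resampling scheme.

The main obstacle here is discreteness. We combine conditioning on separated blocks (Götze and Hipp 1983) with differencing, which is familiar from the theory of quadratic forms (Bentkus and Götze 1996). Second differences of the local likelihood ratio remove the lattice-valued sufficient statistic. They also vary continuously with the index values, which controls the characteristic function up to any polynomial frequency. Kong and Levin (1996) earlier used variation in the covariates to obtain expansions in parametric logistic regression.

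§2 describes the tests and states the theorems. §3 evaluates the leading terms in logistic and Poisson examples. Conditions and proofs are in the Appendix.

## 2 Testing Procedures

### 2.1 Local MLE and the conditional bootstrap

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be a random sample with $U_i\in[0,1]$ and $p$ fixed. The $i$-th log-likelihood is $\ell_i(\eta)=Y_i\eta-b(\eta)$, where $b(\eta)=\log(1+e^\eta)$ or $b(\eta)=e^\eta$. For a point $u$, put $t_j=(U_j-u)/h$ and $z_j=(1,t_j)^T\otimes X_j$. The local maximum likelihood estimate (MLE) $\hat a(u)$ consists of the first $p$ coordinates of the maximizer of $\sum_jK(t_j)\ell_j(z_j^T\beta)$.

Let $\hat\theta$ be the MLE under $H_0:a(\cdot)\equiv\theta$. The statistic and its bootstrap p-value are

$$T=2\sum_{i=1}^n\big[\ell_i\{X_i^T\hat a(U_i)\}-\ell_i(X_i^T\hat\theta)\big],\qquad \hat p=P_{\hat\theta}(T^*\ge T),\tag{2.1}$$

where $T^*$ is computed from simulated responses. If a maximizer does not exist, any value may be assigned. We also truncate $T$ to $[-n,n]$. These conventions matter only with probability smaller than every power of $1/n$.

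Throughout, $P_\theta$ and $E_\theta$ are conditional on the covariates. In Theorems 1 and 2, $O_p$ and $o_p$ refer to the randomness of the covariates. Our results concern the fully iterated MLE, a deterministic bandwidth, and the bootstrap without Monte Carlo error.

### 2.2 Sampling properties

Write $\mu_2=\int t^2K$, $\nu_0=\int K^2$, $\omega=\int t^2K^2/\mu_2$, $k_0=\int K^3$ and $k_2=\int t^2K^3/\mu_2$. With $c_*=\{K(0)-\nu_0\}(\nu_0+\omega)$, set

$$\begin{aligned}
c_0&=\mu_2\{K(0)-\nu_0+\omega/2\},\qquad c_1=-c_*-\nu_0^2/4,\qquad c_2=c_*+(\nu_0^2-\omega^2)/4,\\
c_3&=2c_*-K(0)^2+2k_0/3+k_2+(\nu_0^2-\omega^2)/2,\\
c_4&=2c_*-3K(0)^2+2K(0)\nu_0-\nu_0^2-\omega^2+2(k_0+k_2).
\end{aligned}$$

Let $b_k=b^{(k)}(X^T\theta)$ and $\langle g\rangle=f_U(u)E\{g(X)\mid U=u\}$, where $f_U$ is the density of $U$. Put $\Gamma(u)=\langle b_2XX^T\rangle$ and $\tilde X=\Gamma(u)^{-1/2}X$. With $|\cdot|$ denoting the Euclidean norm of a vector or tensor, define

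$$\rho_1=\langle b_4|\tilde X|^4\rangle,\quad \rho_2=\big|\langle b_3|\tilde X|^2\tilde X\rangle\big|^2,\quad \rho_3=\big|\langle b_3\tilde X^{\otimes3}\rangle\big|^2,\quad \rho_4=\langle b_2^2|\tilde X|^4\rangle .$$

The null distribution depends on $\theta$ mainly through $B=hB_0+B_1/(nh^2)$, where

$$B_0(\theta)=c_0\int_0^1\operatorname{tr}\{(\Gamma^{-1}\Gamma')^2\}\,du+c_\partial\big[\operatorname{tr}(\Gamma^{-1}\Gamma')\big]_0^1,\qquad B_1(\theta)=\int_0^1\sum_{j=1}^4c_j\rho_j\,du.\tag{2.2}$$

Primes on $\Gamma$ denote derivatives in $u$. The boundary constant $c_\partial$ depends only on $K$, and its value is not needed below. The function $B_1$ is a local likelihood analogue of the Bartlett correction of Cordeiro (1983). Finally, put

$$K^\circ=2K-K*K,\qquad \sigma_0^2=\frac{2p}{h}\int(K^\circ)^2,\qquad d=h+\frac1{nh^2},\qquad\delta=h^{1/2}d.$$

Let $M(\theta)$ and $\sigma^2(\theta)$ be the mean and variance of $T$ under $P_\theta$. For a random variable $V$, define the series

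$$G_L(x;V)=1-\Phi(x)+\phi(x)\sum_{j=1}^L\frac{E_\theta \mathrm{He}_j(V)}{j!}\,\mathrm{He}_{j-1}(x),$$

where the $\mathrm{He}_j$ are the Hermite polynomials for the standard normal density $\phi$.

**Theorem 1.** Suppose that Conditions (1)–(3) in the Appendix hold. The following statements are uniform for $\theta,\theta'$ in a compact set.

(a) Let $V=(T-M)/\sigma$. For every $A>0$ and all sufficiently large fixed $L$,

$$\sup_x|P_\theta(V\ge x)-G_L(x;V)|=O_p(n^{-A}).$$

(b) We have $\sigma^2=\sigma_0^2\{1+o_p(1)\}$. There is a number $M_0$, depending only on $K$, $p$ and $h$, such that

$$M(\theta)=M_0+B(\theta)+o_p(d)+O_p\{(nh)^{-1/2}\}.\tag{2.3}$$

(c) The Kolmogorov distance between the laws of $T$ under $P_\theta$ and $P_{\theta'}$ is

$$2\Phi\left\{\frac{|M(\theta)-M(\theta')|}{2\sigma_0}\right\}-1+o_p\{\min(\delta,1)\}.$$

Thus the Wilks phenomenon holds when $nh^{3/2}\to\infty$. It fails when $nh^{3/2}$ is bounded and $B_1$ is not constant.

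### 2.3 Level of the bootstrap test

Let $\mathcal I=E(b_2XX^T)$. For a smooth function $g(\theta)$, define

$$\mathcal Lg=\tfrac12\operatorname{tr}(\mathcal I^{-1}\nabla^2g)-\tfrac12\nabla g^T\mathcal I^{-1}E\{b_3X\,X^T\mathcal I^{-1}X\}.$$

Then $\mathcal Lg/n$ is the leading bias of $g(\hat\theta)$.

**Theorem 2.** Suppose that Conditions (1)–(3) hold. Fix $\theta$ and $\alpha\in(0,1)$, and let $z=\Phi^{-1}(1-\alpha)$. Then

$$P_\theta(\hat p\le\alpha)-\alpha=-\frac{\phi(z)}n\left\{\frac{\mathcal LB}{\sigma_0}+\frac{z\,\nabla B^T\mathcal I^{-1}\nabla B}{2\sigma_0^2}\right\}+o_p\Big(\frac{\delta+\delta^2}n\Big)+O_p(n^{-3/2}).\tag{2.4}$$

In particular,

$$P_\theta(\hat p\le\alpha)-\alpha=O_p\left\{\frac{h^{3/2}}n+\frac1{n^2h^{3/2}}+\frac1{(nh)^3}\right\}.\tag{2.5}$$

If $X$ is independent of $U$, the first term in (2.5) may be replaced by $n^{-3/2}$.

At the usual estimation bandwidth $h\asymp n^{-1/5}$, the error is $O_p(n^{-13/10})$. The covariates $X$ may be discrete. Only the index needs a continuous distribution.

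### 2.4 Nuisance functions

Now let $p\ge2$ and consider $H_0:a_p(\cdot)\equiv0$, with the other coefficient functions unspecified. In (2.1), replace $\hat\theta$ in $T$ by the local MLE at $U_i$ that omits $X_p$ and uses the same bandwidth $h$.

Generate the bootstrap responses from $\tilde a$, the local MLE of the full model with its last coordinate set to zero. As in Härdle and Marron (1991), this pilot fit has its own bandwidth $g$. Take $g=n^{-1/5}$ if $h\ge n^{-2/3}$, and $g=n^{-1/4}$ otherwise.

**Theorem 3.** Suppose that Conditions (1)–(3) hold and $h\le n^{-1/5}$. If $a_p\equiv0$ and $a_1,\dots,a_{p-1}$ are twice continuously differentiable, then the bootstrap p-value converges in distribution to the uniform law on $[0,1]$.

This is a first-order result. We do not claim the rate (2.5) in the presence of nuisance functions.

## 3 Applications

For the Epanechnikov kernel $K(t)=0.75(1-t^2)_+$,

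$$(c_0,c_1,c_2,c_3,c_4)\approx(0.0729,\,-0.2443,\,0.1984,\,0.3057,\,0.1774).$$

Put $\bar c=c_1+c_2+c_3\approx0.2597$. In this section $p=1$, $U$ is uniform and $\alpha<1/2$.

### 3.1 Logistic regression

Let $X\equiv1$, so that the test asks whether a success probability is constant. Let $w=b''(\theta)$. Then $\rho_1=1/w-6$, $\rho_2=\rho_3=1/w-4$ and $\rho_4=1$. Hence $B_0=0$, $B_1=\bar c/w+\text{constant}$, and

$$\mathcal LB_1=\frac{\bar c(1-3w)}{w^2},\qquad \frac{(\nabla B_1)^2}{\mathcal I}=\frac{\bar c^2(1-4w)}{w^3}.$$

Both are positive for $\theta\neq0$, so the two terms in (2.4) cannot cancel. The last two rows of Table 1 are therefore attained.

### 3.2 Poisson regression

For $X\equiv1$ we have $B_1=\bar ce^{-\theta}+c_4$. The two quantities above become $\bar ce^{-2\theta}$ and $\bar c^2e^{-3\theta}$, and the same conclusion holds for every $\theta$.

For the first row of Table 1, let $X\in\{-1,1\}$ and $P(X=1\mid U=u)=q(u)$. Take $q$ smooth, nonconstant and bounded away from 0 and 1, with $q'(0)=q'(1)=0$. Then $\Gamma=qe^\theta+(1-q)e^{-\theta}$ and

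$$B_0(\theta)=4c_0\theta^2\int_0^1(q')^2\,du+O(\theta^3).$$

Thus $B_0$ is not constant and $\mathcal LB_0(0)>0$.

## Appendix: Proofs

**Conditions:**

(1) $(U,X)$ has a density $f(u,x)$ with respect to $du\times F(dx)$ on $[0,1]\times\mathbb R^p$. Here $F$ is a compactly supported probability measure whose support spans $\mathbb R^p$. The function $f$ is bounded away from zero, and it and its first three derivatives in $u$ are bounded.

(2) $K$ is a symmetric Lipschitz probability density on $\mathbb R$. It vanishes outside $[-1,1]$ and is twice continuously differentiable on $[-1,1]$.

(3) $h$ is deterministic, and $n^{-1+\gamma}\le h\le n^{-\gamma}$ for some $\gamma>0$.

**Preliminaries.** Write $m=nh$, $N=1/h$, $l=\log n$ and $\chi=h+m^{-1/2}$. Let $\theta$ range over a large closed ball $\Theta$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. A function of $\theta$ is *uniformly smooth* if it and its derivatives of each fixed order are bounded uniformly in $n$.

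We use the Landau–Kolmogorov interpolation inequality in the following form. If a function on a fixed ball is $O(n^{-A})$ and its derivatives of order $J$ are $O(n^C)$, $C\ge0$, then its derivatives of order $j<J$ are $O(n^{-A(1-j/J)+Cj/J})$.

Choose a small ball $\mathcal B$ around a nonzero support point of $F$, so that $x^T\Gamma^{-1}x'\ge c>0$ for $x,x'\in\mathcal B$. Call the design *regular* if $m^{-1}\sum_{U_i\in J}g(X_i)$ is within $l/\sqrt m$ of its expectation for all intervals $J$ of length at most $4h$. Here $g$ ranges over $1$, $1_{\mathcal B}$ and the entries of $b_kX^{\otimes k}$, for $k=2,3,4$ and $\theta\in\Theta$.

Put $\varepsilon_i=Y_i-b'(X_i^T\theta)$, $w_i=b''(X_i^T\theta)$ and $Z=n^{-1/2}\sum X_i\varepsilon_i$. Call the responses *good* if, for all $i$ and all such $J$,

$$|\varepsilon_i|\le l^2,\qquad\Big|\sum_{U_i\in J}X_i\varepsilon_i\Big|\le l\sqrt m.\tag{A.1}$$

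By Bernstein's inequality and a union bound, regularity, goodness and $|Z|\le l$ fail only on negligible events. For good responses, summation by parts gives

$$\Big|\sum_{U_i\in J}\varepsilon_iX_i^Tv(U_i)\Big|\le Cl\sqrt m\,\{\sup_J|v|+\mathrm{TV}_J(v)\},\tag{A.2}$$

where $\mathrm{TV}$ is total variation. The function $v$ may depend on the data.

For functions of $u$, let $\|v\|=\sup|v|+h\operatorname{Lip}(v)$. Define

$$\xi(u)=m^{-1}\sum_jK(t_j)z_j\varepsilon_j,\qquad \hat S(u)=m^{-1}\sum_jK(t_j)w_jz_jz_j^T.$$

Since $K'$ has bounded variation, $\|\xi\|=O(l/\sqrt m)$. The error $\hat\beta(u)$ of the local MLE solves

$$m^{-1}\sum_jK(t_j)z_j\{b'(X_j^T\theta+z_j^T\beta)-b'(X_j^T\theta)\}=\xi(u).$$

On a regular design, $\hat S$ is uniformly positive definite. The inverse function theorem and concavity give $\hat\beta(u)=\Psi_u\{\xi(u)\}$. Here $\Psi_u(0)=0$, and on a fixed ball each derivative of $\Psi_u$ in $(\xi,\theta)$ is bounded in $\|\cdot\|$. Consequently

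$$\|\hat\beta-\hat S^{-1}\xi\|=O(l^2/m),\qquad \|\hat S-\operatorname{diag}(1,\mu_2)\otimes\Gamma(u_0)\|=O(l\chi).\tag{A.3}$$

The second bound holds for $u-u_0=O(h)$ and $u\in[h,1-h]$. Its Lipschitz part uses $\int\{t^kK(t)\}'dt=0$.

Write $T=T_1-T_0$, where $T_1$ and $T_0$ are twice the log-likelihood gains over $\theta$ of the local and constant fits. Cut $[0,1]$ into bins of length $h$, the last possibly shorter. Let $\tau_k$ be the contribution to $T_1$ of the observations in bin $k$. It depends only on bins $k-1,k,k+1$. By (A.2), it is $O(l^2)$ for good responses.

**Lemma 1.** For each $r$, the $r$-th cumulant $\kappa_r(\theta)$ of $T$ is $O_p(N)$, and each of its derivatives of positive order is $O_p(d)$, uniformly on $\Theta$. Theorem 1(b) holds, and (2.3) may be differentiated any fixed number of times. If $X$ is independent of $U$, the derivative bounds hold with $m^{-1/2}+N/m$ in place of $d$.

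**Proof.** *Step 1: polynomial approximation.* Expand $\Psi_u$ and $b$ to a high fixed order. Outside a negligible event, $T_1$ is within $O(n^{-A})$ of a finite sum of forms

$$m^{1-k}\sum_{j_1,\dots,j_k}a_{j_1\dots j_k}(\theta)\,\varepsilon_{j_1}\cdots\varepsilon_{j_k},\qquad k\ge2.\tag{A.4}$$

The coefficients are uniformly smooth, and they vanish unless $U_{j_1},\dots,U_{j_k}$ lie within $2h$ of one another. The same holds for $T_0$, with $n$ in place of $m$ and no restriction on locations. Call the latter forms global.

For a sufficiently long expansion, each cumulant of $T$ agrees with that of the polynomial to any prescribed power of $1/n$. The $j$-th derivatives of $E_\theta T^r$ are $O(n^{r+j})$. By interpolation, the derivatives of the cumulants agree in the same sense.

*Step 2: counting terms.* Consider the joint cumulant of $r$ forms of degrees $k_1,\dots,k_r$. By independence and the formula of Leonov and Shiryaev (1959), it is a sum over partitions of the $\sum k_i$ factors into $q$ blocks. Each block has size at least two and carries one observation index. The bipartite graph joining forms to blocks is connected.

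Put $e=\sum k_i-q-r$. Every vertex has degree at least two, so $e\ge0$, with equality only if all forms are quadratic and all blocks are pairs. Let $D$ be the sum of $k_i-1$ over the global forms. Deleting those forms leaves at most $D+1$ components, so there are $O(m^qN^{D+1})$ choices of indices. The normalizing factors multiply to $m^{r-\sum k_i}N^{-D}$. The partition therefore contributes $Nm^{-e}$ times a uniformly smooth function.

In the variables $\varepsilon_i/\sqrt{w_i}$, the quadratic part of $T$ has matrix $Q-\Pi$. Here $\Pi$ is the projection onto the weighted null design, $Q=H+H^T-H^TH$, and

$$H_{ij}=m^{-1}\sqrt{w_iw_j}\,K(t_j)\,z_i^T\hat S^{-1}z_j\big|_{u=U_i}.$$

Local linear fitting reproduces constants, so $H\Pi=\Pi$ and $Q\Pi=\Pi$. The terms with $e=0$ give the Gaussian cumulant of this quadratic form. Hence, together with its derivatives,

$$\kappa_r=2^{r-1}(r-1)!\,(\operatorname{tr}Q^r-p)+O(N/m).\tag{A.5}$$

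*Step 3: the traces.* The trace of $Q^r$ is a functional of the matrix-valued measure that places mass $w_iX_iX_i^T/n$ at $U_i$. It is invariant under invertible linear transformations of $X$.

Expand $\hat S^{-1}$ in a finite Neumann series about $(E\hat S)^{-1}$. Write the empirical law of the covariates as $\mathsf P+(\mathsf P_n-\mathsf P)$. Up to $O(n^{-A})$, the trace is a finite sum $\sum_{k\ge0}F_k$, where

$$F_k=N^k\int g_k\,d(\mathsf P_n-\mathsf P)^{\otimes k}\qquad(k\ge1).$$

Each $g_k$ is uniformly smooth in $\theta$, and it vanishes unless its index arguments are within $O(h)$ of one another.

In the moments of $F_k$, a term vanishes if some observation occurs only once. Counting the other terms as in Step 2 gives $EF_k=O(Nm^{-\lceil k/2\rceil})$ and $\operatorname{Var}F_k=O(Nm^{-k})$. These bounds also hold for derivatives in $\theta$, so Sobolev's inequality makes the resulting stochastic bounds uniform on $\Theta$. Thus

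$$\sum_{k\ge2}F_k=EF_2+o_p(N/m),\qquad EF_2=O(N/m).$$

Next, $F_0=N\int\psi(u)\,du$, where $\psi(u)$ is a smooth functional of the profile $t\mapsto\Gamma(u+ht)$, $|t|\le C$. By invariance, its value at a constant profile does not depend on that constant. Expand about the constant $\Gamma(u)$. In the interior, the term of order $h$ vanishes by the symmetry $t\mapsto-t$. The next term has the form

$$h^2\big[c'\operatorname{tr}(\Gamma^{-1}\Gamma'')+c''\operatorname{tr}\{(\Gamma^{-1}\Gamma')^2\}\big].$$

Within $O(h)$ of an endpoint, the first correction is $h\operatorname{tr}(\Gamma^{-1}\Gamma')$ times a bounded function of the rescaled distance, with opposite signs at the two ends. Integration by parts shows that $F_0$ is a constant, plus $h$ times an expression of the form $B_0$, plus $O(h^2)$. The coefficient of the integral in that expression is $c'+c''$.

For $r=1$, evaluate $c'+c''$ on the scalar profile $e^{vt}$. Inverting the $2\times2$ moment matrix gives

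$$\psi=2K(0)(1+v^2\mu_2/2)-\int K^2(t)e^{vt}(1+v^2\mu_2/2-vt)^2dt+O(v^3).$$

The coefficient of $v^2$ is $c_0$. For $r=2$, a constant profile gives $\psi=p\int(K^\circ)^2$, which yields $\sigma_0^2$. If $X$ is independent of $U$, then $\Gamma=f_U\mathcal I$, and invariance makes $F_0$ exactly free of $\theta$.

The function $g_1(u,x)$ is the first variation of the functional at location $u$. It depends only on the profile near $u$, and in the interior it vanishes for a constant profile. To see this, place the functional on a long circle. The first variation is then the same at all locations, and its integral is the derivative with respect to the constant, which is zero.

It follows that $g_1=O(h)$ in the interior and $g_1=O(1)$ within $O(h)$ of the endpoints. Hence $\operatorname{Var}F_1=O(N^2h/n)=O(1/m)$, and the same holds for its derivatives. Since $EF_1=0$ and $m^{-1/2}\le d$, only the coefficient of $N/m$ in the mean remains to be found.

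*Step 4: the coefficient $B_1$.* We have $E_\theta T_0=p+O(1/n)$ for the polynomial approximation. The contributions of order $N/m$ come from $EF_2$, from third moments in the cubic part of $T_1$, and from pairings in its quartic part. By regularity, we may replace local sums by integrals and freeze the design at $u$, with total error $o(N/m)$. Uniform smoothness extends this error bound to derivatives.

Transform $X$ so that $\Gamma(u)=I$, and measure location in units of $h$. Put $G(s,t)=1+st/\mu_2$. The fit centered at zero has coefficient error $\beta_1(t)+\beta_2(t)+\beta_3(t)+\cdots$ at location $t$, where

$$\begin{aligned}
\beta_1(t)&=m^{-1}\sum_jK(t_j)G(t,t_j)X_j\varepsilon_j,\\
\beta_2(t)&=-\tfrac12\int K(s)G(t,s)\big\langle b_3X\{X^T\beta_1(s)\}^2\big\rangle ds,\\
\beta_3(0)&=-\int K(s)\big\langle X\big[b_3\,X^T\beta_1(s)\,X^T\beta_2(s)+b_4\{X^T\beta_1(s)\}^3/6\big]\big\rangle ds.
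\end{aligned}$$

The covariance of $\beta_1(s)$ and $\beta_1(t)$ is $m^{-1}(\nu_0+\omega st/\mu_2)I$. The third cumulant at $s_1,s_2,s_3$ is $m^{-2}\langle b_3X^{\otimes3}\rangle\int K^3(t)\prod_iG(s_i,t)\,dt$.

Put $\eta_k=X^T\beta_k(0)$. The contributions to $E_\theta T_1/2$ per unit length, multiplied by $m$, are as follows.

| Term | Contribution |
|---|---|
| $\varepsilon\eta_2$ | $-K(0)^2\rho_3/2$ |
| $-b_2\eta_1\eta_2$ | $(k_0+k_2)\rho_3/2$ |
| $-b_3\eta_1^3/6$ | $-k_0\rho_3/6$ |
| $(\varepsilon-b_2\eta_1)\eta_3$ | $c_*(\rho_2/2+\rho_3-\rho_1/2)$ |
| $-b_2\eta_2^2/2$ | $-(\nu_0+\omega)^2\rho_2/8-(\nu_0^2+\omega^2)\rho_3/4$ |
| $-b_3\eta_1^2\eta_2/2$ | $\nu_0(\nu_0+\omega)\rho_2/4+\nu_0^2\rho_3/2$ |
| $-b_4\eta_1^4/24$ | $-\nu_0^2\rho_1/8$ |

Twice their sum is $c_1\rho_1+c_2\rho_2+c_3\rho_3$.

For $EF_2$, define $\hat S_2$ like $\hat S$ with $K^2$ in place of $K$. Then

$$\operatorname{tr}Q=m^{-1}\sum_iw_iz_i^T\{2K(0)\hat S^{-1}-\hat S^{-1}\hat S_2\hat S^{-1}\}z_i\big|_{u=U_i}.$$

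After rescaling the slope coordinate, write $\hat S=I+\Delta$ and $\hat S_2=\Omega+\Delta'$, where $\Omega=\operatorname{diag}(\nu_0,\omega)\otimes I$. The linear and quadratic parts of the expression in braces are

$$-2K(0)\Delta-\Delta'+\Delta\Omega+\Omega\Delta,\qquad 2K(0)\Delta^2-\Delta^2\Omega-\Omega\Delta^2-\Delta\Omega\Delta+\Delta\Delta'+\Delta'\Delta .$$

In the linear part only observation $i$ itself contributes, giving $\{-3K(0)^2+2K(0)\nu_0\}\rho_4$. The quadratic part gives $\{2c_*-\nu_0^2-\omega^2+2(k_0+k_2)\}\rho_4$. Their sum is $c_4\rho_4$. □

**Lemma 2.** Let the design be regular and let $u_0\in[1/4,3/4]$. Treat the responses as real variables satisfying (A.1) near $u_0$. For $j\ne k$ with $U_j,U_k$ within $3h$ of $u_0$,

$$\frac m2\,\frac{\partial^2T_1}{\partial Y_j\partial Y_k}=K^\circ\Big(\frac{U_j-U_k}h\Big)X_j^T\Gamma(u_0)^{-1}X_k+o(1).\tag{A.6}$$

The left side is Lipschitz in $U_j$. Applying $h\,\partial/\partial U_j$ gives, almost everywhere, the same formula with $(K^\circ)'$ in place of $K^\circ$. The errors are uniform, and remain so if the bounds defining regularity and goodness are doubled.

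**Proof.** Let $\hat\eta_i=X_i^T\hat a(U_i)$ and $\partial_j=\partial/\partial Y_j$. Then

$$\tfrac12\partial_j\partial_kT_1=\partial_k\hat\eta_j+\partial_j\hat\eta_k-\sum_ib''(\hat\eta_i)\,\partial_j\hat\eta_i\,\partial_k\hat\eta_i+\sum_i\{Y_i-b'(\hat\eta_i)\}\partial_j\partial_k\hat\eta_i .$$

By the bounds on $\Psi_u$ and (A.3),

$$m\,\partial_k\hat\eta_i=K\{(U_k-U_i)/h\}X_i^T\Gamma(u_0)^{-1}X_k+o(1).$$

So the first three terms give the main term of (A.6). In the last sum, $\partial_j\partial_k\hat\eta_i=X_i^Tv(U_i)$, where $v$ has supremum and variation $O(m^{-2})$. Also $Y_i-b'(\hat\eta_i)=\varepsilon_i+O(l/\sqrt m)$. By (A.2), this sum is $O(lm^{-3/2})$.

Now differentiate in $U_j/h$. For a target $i\ne j$, the local fit and the local moment tensors change at rate $O(l^2/m)$. For the target $i=j$, the fit changes at rate $O(l/\sqrt m)$, and $\hat S$ changes at rate $o(1)$ by (A.3). To leading order, therefore, only the explicit kernel factors are differentiated. The last sum remains $o(1/m)$ by (A.2), because $K'$ has bounded variation and its $j$-th summand contributes $O(l^2/m^2)$. □

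Let $\Lambda=2\sum_i\ell_i(\hat\eta_i)$, with each summand clipped to $[-n,n]$ and set to zero if its local MLE is not uniquely defined. This statistic is a sum of local terms and does not involve $\theta$. For good responses it differs from $T_1$ by an affine function of the responses.

**Lemma 3.** Fix $A,\eta>0$. With design probability tending to one,

$$|E_\theta\exp(is\Lambda+iv^TZ)|\le n^{-A}$$

for all $\theta\in\Theta$, $v\in\mathbb R^p$ and $n^\eta h^{1/2}\le|s|\le n^A$.

**Proof.** The function $(K^\circ)^2$ is continuous, piecewise continuously differentiable and nonconstant. Hence there is $t_0\in(0,2)$ near which $K^\circ$ and $(K^\circ)'$ are continuous and nonzero.

Place sites $u_k$ in $[1/4,3/4]$, spaced $12h$ apart. At each site form two groups of observations with $X_i\in\mathcal B$. The first has $U_i\in u_k+h[t_0,t_0+\epsilon]$ and the second has $U_i\in u_k+h[0,\epsilon]$, where $\epsilon$ is a small constant. Each group has size of order $m$. By Lemma 2, the mixed derivatives between the two groups have one sign and size of order $1/m$.

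No summand of $\Lambda$ involves two sites. Given the design and the responses outside the groups, the characteristic function therefore has modulus $\prod_k|\varphi_k|$. Write $\varphi_k=Ee^{i\mathcal F}=|\varphi_k|e^{i\vartheta}$, where $\mathcal F$ is the phase at site $k$. Then

$$2(1-|\varphi_k|)=E|e^{i\mathcal F}-e^{i\vartheta}|^2.\tag{A.7}$$

Take two configurations of each group, and let $\Delta_k$ be the mixed second difference of $\Lambda$ over the four combinations. The term $v^TZ$ cancels in this difference, so

$$|e^{is\Delta_k}-1|^2\le4\sum_{\text{four combinations}}|e^{i\mathcal F}-e^{i\vartheta}|^2.\tag{A.8}$$

*Frequencies $|s|\le cm$, with $c$ small.* Outside a negligible set of conditioning values, the responses near each site are good with conditional probability $1-o(1)$.

Let $1\le q\le\sqrt m$. Couple the responses in each group monotonically with responses whose natural parameters are larger by $q/m$, independently for the two groups. The increments are independent Bernoulli or Poisson variables with means of order $q/m$. With probability bounded below, both total increments lie between two fixed positive multiples of $q$.

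The laws of the four combinations have likelihood ratios with second moments $\exp\{O(q^2/m)\}=O(1)$. We may therefore also require, still with probability bounded below, that these ratios are at most a constant and that all four combinations are good near the site. The set defined by (A.1) is convex, so integrating (A.6) gives $|\Delta_k|\asymp q^2/m$ on this event.

Choose $q$ so that $|s\Delta_k|$ is at most one and at least a constant times $\min(1,|s|)$. Then (A.7) and (A.8) give $1-|\varphi_k|\ge c'\min(1,s^2)$. The product over sites is at most $\exp\{-c''\min(N,n^{2\eta})\}$.

*Frequencies $|s|>cm$.* Select the observation with the smallest label in each group, and condition on all other responses. The four configurations in $\{0,1\}^2$ of each selected pair have probabilities bounded below. Let $\Delta_k$ now be the second difference over these configurations. By (A.7) and (A.8), the modulus of the conditional characteristic function is at most

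$$\prod_k\big(1-c'|e^{is\Delta_k}-1|^2\big)\tag{A.9}$$

for every $v$.

We average this bound over the design. Condition further on all the $X_i$, on group membership, and on all index values except that of the selected member of each first group. Under $H_0$, the responses are independent of the indices given the $X_i$. By Condition (1), the remaining index values are therefore independent, with densities of order $1/h$ on their intervals.

Moving these values and resetting the selected responses to 0 or 1 preserves regularity and goodness with doubled bounds. Lemma 2 thus applies throughout, outside a negligible event. It shows that $s\Delta_k$ is monotone in the rescaled index value at site $k$, with slope of order $|s|/m>c$. Hence $|e^{is\Delta_k}-1|$ is bounded below on a fixed fraction of the interval. The factors in (A.9) are conditionally independent, so its mean is at most $e^{-c''N}$ plus a negligible term.

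For each $(s,\theta)$, the supremum over $v$ therefore has design expectation smaller than every power of $1/n$. This supremum is Lipschitz in $(s,\theta)$ with constant $O(n^2)$. Markov's inequality and a polynomially fine grid complete the proof. □

**Lemma 4.** Let $R$ be a polynomial in $Z$ of bounded degree, with coefficients $O(\sigma n^{-\gamma/2})$. Put $V=(T-R-M)/\sigma$. For every $A$ and all sufficiently large fixed $L$,

$$\sup_x|P_\theta(V\ge x)-G_L(x;V)|=O_p(n^{-A})$$

uniformly on $\Theta$. The required size of $L$ does not depend on the coefficients of $R$.

**Proof.** Work on designs satisfying the bounds of Lemmas 1 and 3. Let $A'$ be much larger than $A$, and put $\eta=\gamma/10$.

Replace each $\tau_k$, and each bin sum $m^{-1/2}\sum X_i\varepsilon_i$, by zero when it is undefined or exceeds $Cl^2$. This changes them only on a negligible event. By Step 1 of Lemma 1, outside such an event,

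$$V=V_0-g(Z)+O(n^{-A'-1}),\qquad V_0=\Big(\sum_k\tau_k-M\Big)\Big/\sigma.$$

Here $g$ is a polynomial with coefficients $O(n^{-\gamma/2})$. The polynomial approximating $T_0$ has bounded moments, so $V_0$ has mean $O(1/\sigma)$ and variance $1+O(1/\sigma)$.

We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). Suppose $N'$ real random variables are bounded by $a$ and have a dependency graph of maximal degree $D$. Then the $r$-th cumulant of their sum is at most

$$2^{r-1}r^{r-2}N'(D+1)^{r-1}a^r\tag{A.10}$$

in absolute value.

Apply (A.10) to linear combinations of the bin variables, with $D=4$, and polarize. For real $|s|\le n^\eta$ and complex $|v|\le1$, the part of degree $r\ge3$ in the series for $\log E_\theta\exp(isV_0+v^TZ)$ is at most $N(Cn^\eta l^2/\sqrt N)^r$. These bounds decrease geometrically, and the first is a negative power of $n$.

Truncate the series and expand the exponential of its small terms. This gives

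$$E_\theta e^{isV_0+v^TZ}=\exp\{-s^2/2+is\,v^T\operatorname{Cov}(Z,V_0)+v^T\operatorname{Var}(Z)v/2\}\{\pi_0(s,v)+O(n^{-A'})\},$$

where $\pi_0$ is a polynomial of bounded degree with bounded coefficients. The exponential factor is bounded. Cauchy's formula in $v$ gives corresponding expansions for $E_\theta(e^{isV_0}\times\text{a monomial in }Z)$. Expanding $e^{-isg(Z)}$ to a high fixed order now yields

$$E_\theta e^{isV}=e^{-s^2/2}\pi(s)+O(n^{-A'}),\qquad|s|\le n^\eta,\tag{A.11}$$

for another such polynomial $\pi$.

We identify $\pi$ through moments, as in Bhattacharya and Ghosh (1978). Both $E_\theta e^{isV}$ and $e^{-s^2/2}\pi(s)$ have bounded derivatives of every order on $[-1,1]$. By interpolation, the $j$-th coefficient of $\pi$ is within $O(n^{-A'/2})$ of $i^jE_\theta\mathrm{He}_j(V)/j!$. Thus (A.11) approximates the Fourier transform of the asserted series.

It remains to treat $n^\eta\le|s|\le n^A$. Outside a negligible event, $T-R=\Lambda-\Lambda_0(Z/\sqrt n)$, where $\Lambda_0$ is smooth near zero with polynomially bounded derivatives. Multiply $e^{-is\Lambda_0/\sigma}$ by a fixed smooth cutoff that equals one near zero. The product has a Fourier transform with $L^1$ norm $O(n^C)$, where $C$ depends on $A$.

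Fourier inversion and Lemma 3, applied with a larger exponent, give $E_\theta e^{isV}=O(n^{-A'})$ in this range. Esseen's smoothing inequality with cutoff $n^A$ completes the proof. □

**Proof of Theorem 1:** Part (a) is Lemma 4 with $R=0$, and part (b) is contained in Lemma 1.

For (c), the standardized cumulants of order at least three are $O_p(1/\sigma)$. Between $\theta$ and $\theta'$, these cumulants and $\log\sigma$ change by $O_p(d/\sigma^2)=o_p\{\min(\delta,1)\}$. Up to this error, the two expansions in (a) differ only by a shift of $M(\theta)-M(\theta')$. The series and its derivative in $x$ are within $O_p(1/\sigma)$ of their normal counterparts. The distance between two shifted normal laws now gives the formula. □

**Proof of Theorem 2:** Take $\theta$ in the interior of $\Theta$, and take $A$ and $L$ large. For $\theta'\in\Theta$, let $x(\theta')$ be the point near $z$ at which the series in Theorem 1(a) equals $\alpha$. By the implicit function theorem, it is a smooth function of finitely many standardized cumulants, and $x(\theta')=z+o_p(1)$.

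Put $c=M+\sigma x$. By Lemma 1, every derivative of positive order satisfies

$$\partial c=\partial M+O_p(d/\sigma)=O_p(d).\tag{A.12}$$

The series has slope bounded away from zero near $z$, and the true survival function is monotone. So, outside a negligible event, the test rejects if $T\ge c(\hat\theta)+n^{1-A}$ and accepts if $T\le c(\hat\theta)-n^{1-A}$.

Expand $c(\hat\theta)-c(\theta)$ as a polynomial $R$ in $Z$, with error $O(n^{-A})$ for $|Z|\le l$. The degree needed depends only on $A$. Put $\zeta=d/\sqrt n$. The linear coefficients of $R$ are $O_p(\zeta)$ and the others are $O_p(\zeta/\sqrt n)$. Also $\lambda=\zeta/\sigma\asymp\delta/\sqrt n=O(n^{-\gamma/2})$.

Let $V_1=(T-M)/\sigma$ and $V_2=(T-R-M)/\sigma$. Lemma 4 gives

$$P_\theta(\hat p\le\alpha)-\alpha=G_L\{x(\theta);V_2\}-G_L\{x(\theta);V_1\}+O_p(n^{1-A}).\tag{A.13}$$

To compare the cumulants of $V_1$ and $V_2$, use the exponential family identity

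$$\log E_\theta e^{sT+v^TZ}=\log E_{\theta+v/\sqrt n}\,e^{sT}+\log E_\theta e^{v^TZ}.$$

It shows that the joint cumulant of $r\ge1$ copies of $T$ and $k\ge1$ coordinates of $Z$ is exactly $n^{-k/2}\partial^k\kappa_r$. By Lemma 1 this is $O_p(\zeta)$.

Apply the Leonov–Shiryaev formula to $r\ge1$ copies of $T$ and $j\ge1$ copies of $R$. By connectedness, every block containing $T$ also contains a coordinate of $Z$. The joint cumulant is therefore $O_p\{\zeta^j(\zeta+\zeta^r)\}$. The $j$-th cumulant of $R$ alone is $O_p(\zeta^j)$. Dividing by the appropriate power of $\sigma$, we obtain

$$\kappa_k(V_2)-\kappa_k(V_1)=o_p(\lambda^2),\qquad k\ge3.$$

For the first two cumulants, the usual expansion of $\hat\theta$ and (A.12) give $E_\theta R=\mathcal LM/n+o_p(d/n)$. The linear part of $R$ is $n^{-1/2}\nabla c^T\{\mathcal I+o_p(1)\}^{-1}Z$, and $\operatorname{Cov}_\theta(Z,T)=\nabla M/\sqrt n$. Hence both $\operatorname{Var}_\theta R$ and $\operatorname{Cov}_\theta(T,R)$ equal $\nabla M^T\mathcal I^{-1}\nabla M/n+o_p(\zeta^2)$. It follows that

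$$E_\theta V_2=-\frac{\mathcal LM}{n\sigma}+o_p(\delta/n),\qquad \operatorname{Var}_\theta V_2-1=-\frac{\nabla M^T\mathcal I^{-1}\nabla M}{n\sigma^2}+o_p(\delta^2/n).$$

The quantity $E_\theta\mathrm{He}_j(V)$ is a polynomial in the deviations of the cumulants of $V$ from their standard normal values. Its linear part is the $j$-th deviation, and here all deviations are $o_p(1)$. So (A.13) equals

$$\phi(z)\{E_\theta V_2+z(\operatorname{Var}_\theta V_2-1)/2\}+o_p\{(\delta+\delta^2)/n\}.$$

Substitute the differentiated form of (2.3). Its term $O_p(m^{-1/2})$ contributes $O_p(n^{-3/2})+o_p(\delta/n)$, which proves (2.4). The bound (2.5) follows because $\delta\ge2n^{-1/2}$. When $X$ is independent of $U$, the same order bounds hold with $m^{-1/2}+N/m$ in place of $d$. □

**Proof of Theorem 3:** Write $\tilde O$ for a bound that holds up to a power of $l$. Let $\mathcal A$ be the class of uniformly bounded coefficient functions $a$ with $a_p=0$ that have the following property. On each interval of length $4h$, $a=a_{\rm lin}+r$, where both parts have last coordinate zero, $a_{\rm lin}$ is linear with bounded coefficients, and $\sup|r|+\mathrm{TV}(r)\le l^2/\sqrt m$. The true function belongs to $\mathcal A$ because $h\le n^{-1/5}$.

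*Step 1: behavior over $\mathcal A$.* Let $\tau_k$ now be the contribution of bin $k$ to $T$, with summands clipped as in $\Lambda$. Near this bin put $e_i=Y_i-b'\{X_i^Ta_{\rm lin}(U_i)\}$. Outside a negligible event, the interval sums of $X_ie_i$ are $\tilde O(\sqrt m)$. Both local fits reproduce $a_{\rm lin}$, so (A.2) and (A.3) apply around it, with additional powers of $l$. In particular, the boundary bins contribute $\tilde O(1)$.

For an interior bin, freeze $\Gamma$ at its center. Let $\Gamma_0^-$ be the inverse of its upper $(p-1)\times(p-1)$ block, padded with zeros. Then $\Gamma^{-1}-\Gamma_0^-=vv^T$, where $v^T\Gamma v=1$ and $v^T\Gamma r(u)=0$. By (A.2), (A.3) and regularity,

$$\tau_k=2\sum_{U_i\in\text{bin }k}v^TX_ie_i\,\Xi(U_i)-n\int_{\text{bin }k}\Xi^2(u)\,du+\tilde O(\chi),\qquad \Xi(u)=m^{-1}\sum_jK(t_j)\,v^TX_je_j .$$

Let $\varepsilon_i=Y_i-E_aY_i$. Since $v^T\Gamma r=0$, the interval sums of $v^TX_i(e_i-\varepsilon_i)$ are $\tilde O(\sqrt m\chi)$. We may therefore replace $e_i$ by $\varepsilon_i$. This gives $\tau_k=q_k+\tilde O(\chi)$ in every fixed moment norm, where $q_k$ is a quadratic form in $O(m)$ of the $\varepsilon_i$ with coefficients $O(1/m)$.

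The variances of $v^TX_i\varepsilon_i$ sum to $n|J|+\tilde O(m\chi)$ over a nearby interval $J$. Hence the $q_k$ have bounded moments, $E_aq_k=2K(0)-\nu_0+\tilde O(\chi)$, and the variance of $\sum q_k$ is asymptotic to $\sigma_1^2=2N\int(K^\circ)^2$.

Put $M(a)=E_aT$. Truncation and (A.10) show that, uniformly over $\mathcal A$,

$$\frac{T-M(a)}{\sigma_1}\xrightarrow{\mathcal D}N(0,1),\qquad M(a)=N\{2K(0)-\nu_0\}+\tilde O(N\chi).\tag{A.14}$$

*Step 2: the pilot.* From now on $a$ is the true function. Apply the same expansion with bandwidth $g$. Outside a negligible event,

$$\sup|\tilde a-a|+g\operatorname{Lip}(\tilde a-a)=O(r_g),\qquad r_g=l/\sqrt{ng}.$$

Since $h\le g$, this implies $\tilde a\in\mathcal A$. By (A.14), it suffices to show that $M(\tilde a)-M(a)=o_p(\sqrt N)$. If $h\ge n^{-9/20}$, this already follows from (A.14), because $\sqrt N\chi=O(n^{-1/20})$.

*Step 3: smaller bandwidths.* Let $h<n^{-9/20}$, so that $mr_g^2\to0$. Put $D_i=X_i^T(\tilde a-a)(U_i)$. For fixed $\tilde a$, the likelihood ratio of a fresh sample in three adjacent bins is $1+\sum D_i\varepsilon_i$, with an $L^2$ remainder $O(mr_g^2)$. Multiply by $\tau_k$, take expectations and sum over bins. This gives

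$$M(\tilde a)-M(a)=\sum_i\psi_iD_i+\tilde O(nr_g^2),\qquad\psi_i=\operatorname{Cov}_a(T,Y_i).$$

The remainder divided by $\sqrt N$ is $\tilde O(\sqrt h/g)$. This is $\tilde O(n^{-1/40})$ when $g=n^{-1/5}$, and $\tilde O(n^{-1/12})$ when $g=n^{-1/4}$.

The forms $q_k$ contribute $O(1/m)$ to each $\psi_i$. The rest of $T$ has variance $\tilde O(1+N\chi^2)$. By Bessel's inequality, $|\psi|^2=\tilde O(1+N/m)$.

The expansion of the pilot gives $D=\tilde H\varepsilon+D'$, where $\max_i|D_i'|=O(g^2)$ and $\tilde H$ is deterministic given the design. Its entries are $O\{1/(ng)\}$, with $O(ng)$ nonzero entries in each row and column, so its operator norm is bounded. Therefore

$$N^{-1/2}\psi^TD=\tilde O_p\{(h^{1/2}+m^{-1/2})(1+\sqrt n\,g^2)\}.$$

If $g=n^{-1/4}$, the last factor is bounded. If $g=n^{-1/5}$, it is $O(n^{1/10})$, while the first factor is $O(n^{-1/6})$. In both cases the product tends to zero.

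Thus $\hat p=1-\Phi[\{T-M(a)\}/\sigma_1]+o_p(1)$, and the theorem follows from (A.14). □
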